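# Online Volume-discounting Brokerage with Arbitrarily Many Jobs: Asymptotically Tight Ratios for Single-site Placement

Claude

*Autonomous unpublished manuscript*

**Abstract**—A machine learning (ML) broker pools jobs in $R$ data centers to earn volume discounts, and pays to redeploy them as their data volumes change. We ask how large the competitive ratio can become as more jobs are pooled. When each job runs in one data center at a time, we show that the optimal randomized ratio against an oblivious adversary, over all two-tier prices and all numbers of jobs, lies between $R/2$ and $R/2+O(\log R)$. For one job it is only $\Theta(\log R)$. If no list price exceeds $\rho$ times its discounted price, the ratio is at most $\ln\rho+O(\log R)$, and $(1-\delta)\ln\rho$ is necessary once $\rho\ge C_\delta$ and $R\ge C_\delta\ln^2\rho$. The optimal deterministic ratio is $2R-1$ for every number of jobs. Both randomized lower bounds come from a theorem that turns static integrality gaps into online lower bounds. They use a very large number of jobs, need no complexity assumption, and persist when jobs may span several data centers.

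**Index Terms**—Online Placement; Volume Discount Brokerage; Competitive Analysis; Integrality Gap

## 1 Introduction

Cloud providers lower their unit prices for customers who rent in bulk. Li et al. [1] proposed a broker that collects many geo-distributed ML jobs and rents for all of them together. Training data arrive at varying rates, so the broker revises its placement in every time slot. It pays a deployment cost whenever a job enters a new data center (DC).

Pooling also changes the online problem. Under linear prices, each job can be handled separately. Under discounts, the best location for a job depends on where the others are. The competitive ratio in [1] depends on prices, link costs and data volumes, and the simulations there show a ratio that stays flat as the number of jobs grows [1, Fig. 10]. This suggests a question: *does pooling make online placement inherently harder, and at what value does the competitive ratio level off as the number of jobs tends to infinity?*

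We answer it for *single-site* jobs, whose workers and parameter server (PS) share one DC in each slot. This is the regime of [1] in which exchanging parameters across DCs is expensive. Our contributions are as follows.

First, we show that the randomized ratio levels off between $R/2$ and $R/2+7\ln(R+1)+2$ (Theorems 2 and 4). Pooling can thus raise the ratio exponentially from its single-job value $\Theta(\log R)$. The lower bound uses one resource type, fixed two-tier prices with very deep discounts, and no data transfer costs.

Second, we determine how deep a discount must be to matter. If list prices are at most $\rho$ times discounted prices, the ratio is at most $\ln\rho+4\ln(R+1)+3$ for any number of jobs (Theorem 2). The coefficient of $\ln\rho$ is optimal (Theorem 5). The discounts of 20–30% simulated in [1] add less than $0.36$ to this bound.

Third, we prove a lifting theorem from which both lower bounds follow (Theorem 3). For any fixed prices, the online ratio with sufficiently many jobs is at least the integrality gap of a static placement problem.

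Last, we give a deterministic algorithm with the optimal ratio $2R-1$ for any number of jobs (Theorem 6). In the worst case, randomization therefore gains a large broker only a factor $4+o(1)$.

Sec. 2 discusses earlier work and Sec. 3 gives the model. Secs. 4 and 5 develop the randomized algorithms, Sec. 6 proves the lower bounds, and Sec. 7 treats deterministic algorithms. Sec. 8 lists what remains open.

## 2 Related Work

**Online placement with switching costs.** One single-site job is a metrical task system on a uniform metric. Its deterministic ratio is $2R-1$ and its randomized ratio is $\Theta(\log R)$ [2]. The closest online work with many coupled clients is that of Fotakis et al. [3] on dynamic facility location [4]. With $R$ facilities and $I$ clients, they obtain a randomized ratio $O(\log R+\log I)$, with lower bounds $\Omega(\log R)$ for randomized and $\Omega(R)$ for deterministic algorithms. Like [1], they use the regularization method of Buchbinder et al. [5], and Sec. 4 is another application of it. These works give no superlogarithmic randomized lower bound.

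**Submodular cost allocation.** A single slot of our problem is a monotone submodular cost allocation problem [6]. Chekuri and Ene [7] study its Lovász relaxation, for which Kleinberg–Tardos rounding [8] loses $O(\log I)$. The dependence on $I$ in Theorem 2 is a routine extension of [3] and [7]. Mizutani [9] shows that the offline integrality gap is $R/2$, using Lovász's rounding [10] and the instances of Aharoni et al. [11]. We use both ingredients. An offline gap alone does not bound a competitive ratio, since an online algorithm may solve integer programs exactly.

**Unconditional online lower bounds.** Doron-Arad and Naor [12] prove an $\Omega(\sqrt m)$ randomized lower bound for online set cover with $m$ sets, and Levin [13] extends it to a wide range of parameters. Both hide the optimum in a randomly shrinking family of candidates, as we do. Their arguments count irrevocable purchases, whereas a broker can undo any placement and stop paying for it. Our encoding of jobs is modeled on the passage from integrality gaps to dictatorship tests [14], [15]. The instance in Sec. 6.3 is inspired by Feige's partition systems [16].

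## 3 Models and Formulation

### 3.1 Broker Service Model and Notations

There are $R\ge2$ DCs, $K$ resource types and $I$ jobs. We write $[X]=\{1,\dots,X\}$, and $\Delta$ for the set of probability vectors on $[R]$. As in [1], renting $h$ units of resource $k$ in DC $r$ for one slot costs
$$F_k^r(h)=\min\{a_k^rh,\ b_k^rh+e_k^r\},\qquad 0\le b_k^r\le a_k^r,\quad e_k^r\ge0 .$$
The prices have *depth at most* $\rho\ge1$ if $a_k^r\le\rho\,b_k^r$ for all $r,k$.

At the start of slot $t$, the broker learns each job's demands $h_{i,k}(t)\ge0$ and the cost $\ell_i^r(t)\ge0$ of transferring its data to DC $r$. It then chooses a placement $\pi_t:[I]\to[R]$. Before a job arrives and after it ends, these quantities are zero.

We allow arbitrary demands and transfer costs. The lower bounds of Sec. 6 use only demands of the form in [1]: an integer number of workers times a fixed resource vector.

### 3.2 Cost Structure

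Running a set $S$ of jobs in DC $r$ during slot $t$ costs
$$f_t^r(S)=\sum_{i\in S}\ell_i^r(t)+\sum_kF_k^r\Big(\sum_{i\in S}h_{i,k}(t)\Big).$$
This function vanishes on $\emptyset$ and is monotone and submodular, hence subadditive. With $\gamma=\min\{I,\rho\}$, we also have
$$\sum_{i\in S}f_t^r(\{i\})\le\gamma f_t^r(S).\tag{1}$$
The factor $I$ follows from monotonicity, and the factor $\rho$ from $a_k^rh/\rho\le F_k^r(h)\le a_k^rh$.

The *service cost* of a placement is $C_t(\pi)=\sum_rf_t^r(\pi^{-1}(r))$. Job $i$ also pays a *deployment cost* $c_i>0$ for its first placement and for every change of DC.

### 3.3 Cost Minimization Problem

The goal is to minimize the total cost over $T$ slots. Let $\mathrm{OPT}$ be the offline optimum, attained by placements $\pi_t^*$. An algorithm is *$\alpha$-competitive* if, on every input sequence fixed in advance, its expected cost is at most $\alpha\,\mathrm{OPT}$ plus a constant. The constant may depend on the prices and the job set.

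Let $\mathrm{Rand}(R)$ be the supremum, over prices and job sets, of the best randomized ratio. Let $\mathrm{Rand}(R,\rho)$ be the same supremum over prices of depth at most $\rho$.

### 3.4 Algorithmic Idea

We maintain a fractional placement and round it with random choices fixed in advance. Threshold rounding loses $R/2$ in service cost, but it may also multiply movement by $R/2$. We therefore try a more stable rounding first, which leaves each job to the thresholds with probability at most $1/R$.

For the lower bounds, we hide a good placement behind a long random word and reveal one letter per round. A job's location carries at most $\ln R$ nats of information. When the alphabet is large, the broker's current placement is therefore almost unrelated to the demands of the next round.

## 4 An Online Fractional Algorithm

### 4.1 The One-shot Problems

A fractional placement is $x=(x_i^r)\in\Delta^I$. We price it by the Lovász extension
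$$\Phi_t(x)=\sum_r\int_0^1f_t^r(\{i:x_i^r\ge\theta\})\,d\theta .$$
For monotone submodular functions, $\Phi_t(x)=\max_{g\in\mathcal G_t}\langle g,x\rangle$ [17], where
$$\mathcal G_t=\Big\{g\ge0:\ \sum_{i\in S}g_i^r\le f_t^r(S)\text{ for all }r,S\Big\}.$$
Put $\epsilon=1/R$ and $\sigma=\ln(R+1)$.

**Algorithm 1.** Start from $x_i^r(0)=1/R$. In slot $t$, let $x(t)$ minimize over $\Delta^I$ the convex function
$$\Phi_t(x)+\sum_i\frac{c_i}{\sigma}\sum_r(x_i^r+\epsilon)\ln\frac{x_i^r+\epsilon}{x_i^r(t-1)+\epsilon}.$$

### 4.2 Competitive Ratio Analysis

**Theorem 1.** *Algorithm 1 satisfies*
$$\sum_t\Phi_t(x(t))\le\mathrm{OPT},\qquad\sum_{t,i}c_i\|x_i(t)-x_i(t-1)\|_1\le4\sigma\,\mathrm{OPT}.$$

*Proof.* Let $\lambda_i^r(t)=\ln\frac{x_i^r(t)+\epsilon}{x_i^r(t-1)+\epsilon}$. The optimality conditions give multipliers $\mu_i(t)$ and a vector $g(t)\in\mathcal G_t$ such that $\langle g(t),x(t)\rangle=\Phi_t(x(t))$ and
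$$g_i^r(t)+\frac{c_i}{\sigma}\lambda_i^r(t)\ge\mu_i(t),\quad\text{with equality if }x_i^r(t)>0.\tag{2}$$

**Step 1: the multipliers.** Apply (2) with $r=\pi_t^*(i)$ and sum over $i$ and $t$. The $g$ terms total at most $\sum_tC_t(\pi_t^*)$. Over a maximal interval in which $\pi_t^*(i)=r$, the terms $\lambda_i^r(t)$ telescope to at most $\sigma$. The optimum pays $c_i$ for each such interval. Hence $\sum_{t,i}\mu_i(t)\le\mathrm{OPT}$.

**Step 2: service.** Multiplying (2) by $x_i^r(t)$ and summing gives
$$\sum_{t,i}\mu_i(t)=\sum_t\Phi_t(x(t))+\sum_i\frac{c_i}\sigma\sum_{t,r}x_i^r(t)\lambda_i^r(t).$$
The last inner sum equals
$$\sum_{t,r}(x_i^r(t)+\epsilon)\lambda_i^r(t)-\epsilon\sum_r\ln\frac{x_i^r(T)+\epsilon}{2\epsilon}.$$
The first sum is nonnegative by Gibbs' inequality, and the second is nonpositive by the AM–GM inequality. With Step 1, this proves the first bound.

**Step 3: movement.** Some $r$ with $x_i^r(t)>0$ has $\lambda_i^r(t)\ge0$, so $\mu_i(t)\ge0$. If coordinate $r$ increases, then (2) and $g\ge0$ give
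$$x_i^r(t)-x_i^r(t-1)\le(x_i^r(t)+\epsilon)\lambda_i^r(t)\le(x_i^r(t)+\epsilon)\,\sigma\mu_i(t)/c_i .$$
The total increase is thus at most $2\sigma\mu_i(t)/c_i$, and it equals the total decrease. Step 1 now gives the second bound. □

## 5 A Randomized Rounding Algorithm

### 5.1 Algorithm Design

Before the first slot, draw independent uniform samples $(r_s,\theta_s)\in[R]\times(0,1]$ for $s=1,2,\dots$. Sample $s$ *catches* $y\in\Delta$ if $\theta_s\le y^{r_s}$, which happens with probability $1/R$.

Independently, draw thresholds $\vartheta_1,\dots,\vartheta_R$ that are each uniform on $[0,2/R]$ and sum to 1, as in [10]. To do so, let $U$ be uniform on $[0,1)$ and split the DCs into pairs, with one triple if $R$ is odd. Give each pair the values $U,\ 1-U$. Give the triple the values $U,\ (U+\frac12)\bmod1,\ 1-(2U\bmod1)$, whose sum is $3/2$. Then multiply all values by $2/R$.

**Algorithm 2.** Fix one of the following rules and use it in every slot.

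- **Rule A.** Place job $i$ at $r_s$, where $s$ is the first sample that catches $x_i(t)$.
- **Rule B.** Do the same if $s\le\lceil R\ln R\rceil$. Otherwise place job $i$ at the least $r$ with $x_i^r(t)\ge\vartheta_r$. Such an $r$ exists because both vectors sum to 1.

### 5.2 Rounding Analysis

**Lemma 1.** *The expected service cost in slot $t$ is at most $(\ln\gamma+2)\Phi_t(x(t))$ under Rule A, and at most $(R/2+\ln R+1)\Phi_t(x(t))$ under Rule B.*

*Proof.* We drop the index $t$. By subadditivity, we may bound groups of jobs separately. The jobs placed by one sample cost at most $\mathbb E f^{r_s}(\{i:x_i^{r_s}\ge\theta_s\})=\Phi(x)/R$ in expectation. So the jobs placed by the first $m$ samples cost at most $(m/R)\Phi(x)$.

For Rule A, take $m=\lceil R\ln\gamma\rceil$. A later sample places job $i$ at $r$ with probability $(1-1/R)^mx_i^r\le x_i^r/\gamma$. Such jobs cost at most $\gamma^{-1}\sum_{i,r}x_i^rf^r(\{i\})$. Applying (1) to each level set bounds this by $\Phi(x)$.

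For Rule B, take $m=\lceil R\ln R\rceil$. The jobs placed by thresholds cost at most
$$\sum_r\frac R2\int_0^{2/R}f^r(\{i:x_i^r\ge\theta\})\,d\theta\le\frac R2\Phi(x).\qquad\square$$

**Lemma 2.** *Two vectors $y,y'\in\Delta$ are rounded to different DCs with probability at most $\|y-y'\|_1$ under Rule A, and at most $\frac32\|y-y'\|_1$ under Rule B.*

*Proof.* The first sample that catches either vector catches only one of them with probability $\|y-y'\|_1/\sum_r\max\{y^r,y'^r\}\le\|y-y'\|_1$. Under Rule A, the results can differ only in this case.

Under Rule B there is one further case: the first $\lceil R\ln R\rceil$ samples catch neither vector, and some $\vartheta_r$ lies between $y^r$ and $y'^r$. These two events are independent. Their probabilities are at most $1/R$ and $\frac R2\|y-y'\|_1$. □

### 5.3 Analysis of the Complete Algorithm

**Theorem 2.** *For single-site jobs, Algorithms 1 and 2 together have competitive ratio at most*
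$$\ln\min\{I,\rho\}+4\ln(R+1)+3\ \ \text{(Rule A)},\qquad\frac R2+7\ln(R+1)+2\ \ \text{(Rule B)}.$$

*Proof.* The fractional placements do not depend on the random choices, so Lemmas 1 and 2 apply in every slot. Combine them with Theorem 1, and add $\sum_ic_i\le\mathrm{OPT}$ for the first deployments. □

## 6 Matching Lower Bounds

### 6.1 From Static Gaps to Online Lower Bounds

A *static instance* consists of prices, a finite set $\mathcal P$ of *types*, and a finite list of *scenarios*, possibly with repetitions. Type $p$ has a resource vector $(n_{p,k})_k$. Scenario $\tau$ gives it a rational volume $v_{\tau,p}\ge0$. A *profile* $q\in\Delta^{\mathcal P}$ spreads each type over the DCs, at cost
$$G_\tau(q)=\sum_{r,k}F_k^r\Big(\sum_pv_{\tau,p}\,n_{p,k}\,q_p^r\Big).$$
We identify maps $\pi:\mathcal P\to[R]$ with the vertices of $\Delta^{\mathcal P}$. With $\tau$ uniform in the list, let $\mathrm{INT}=\min_\pi\mathbb E_\tau G_\tau(\pi)$. By concavity,
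$$\mathbb E_\tau G_\tau(q)\ge\mathrm{INT}\quad\text{for every profile }q.\tag{3}$$

A *local solution* gives each scenario a random map $X_\tau:\mathcal P\to[R]$ with rational probabilities, such that the law $z_p$ of $X_\tau(p)$ does not depend on $\tau$. Its value is $\mathrm{LOC}=\mathbb E\,G_\tau(X_\tau)$.

**Theorem 3.** *Take a static instance and a local solution with $\mathrm{LOC}>0$, and let $\alpha<\mathrm{INT}/\mathrm{LOC}$. Under the same prices, there is a finite set of jobs, with equal deployment costs and no transfer costs, for which no randomized algorithm is $\alpha$-competitive.*

*Proof.* Let $\mathrm{TV}$ denote total variation distance. Choose $\kappa>0$ such that
$$|G_\tau(q)-G_\tau(q')|\le\kappa\sum_p\mathrm{TV}(q_p,q_p')\quad\text{for all }\tau,q,q'.\tag{4}$$
Choose an integer $D$ and maps $\phi_p:[D]\to[R]$ that carry the uniform distribution to $z_p$.

**Step 1: jobs and demands.** Let $\Lambda$ and $L$ be large integers, and let $J=[\Lambda]^L$ be the set of words of length $L$. There is one job $(p,g)$ for each type $p$ and each $g\in[D]^J$. Each type thus has $N=D^{|J|}$ jobs.

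For a nonempty prefix $w$, let $J_w$ be the set of words that begin with $w$. A random *test* $(\tau,\xi)$ for $w$ consists of a uniform scenario $\tau$ and independent copies $\xi_j$ of $X_\tau$, one for each $j\in J_w$. Its active jobs of type $p$ are
$$A_p=\{g:\ \phi_p(g_j)=\xi_j(p)\text{ for all }j\in J_w\}.$$
The volume $v_{\tau,p}$ is divided equally among these jobs, and all other jobs have volume zero. A job of type $p$ with volume $v$ demands $v\,n_{p,k}$ units of resource $k$.

For every $\tau$, the values $\xi_j(p)$, $j\in J_w$, are independent with law $z_p$. This gives the following property.

(P) *For fixed $w$ and $p$, the possible sets $A_p$ partition $[D]^J$, and each is drawn with probability $|A_p|/N$.*

All probabilities are rational. Hence there is an integer $T_0$ such that, for every $w$, the random test is uniform on a fixed list of $T_0$ tests. *Round $w$* presents this list, one test per slot. Every job has deployment cost $c=\kappa T_0/N$.

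Only finitely many rational volumes occur. By choosing small enough workers, we make every volume an integer number of workers. The PSs need no resources.

A *phase* draws a uniform word $j^*\in J$ and presents the rounds of its $L$ nonempty prefixes, shortest first. The input is a sequence of independent phases.

**Step 2: the offline cost.** Throughout a phase, keep job $(p,g)$ at $\phi_p(g_{j^*})$. In each test of the phase, all active jobs of type $p$ are then at $\xi_{j^*}(p)$. The slot costs $G_\tau(\xi_{j^*})$, so a round costs exactly $T_0\,\mathrm{LOC}$. Including one deployment per job, a phase costs at most
$$LT_0\big(\mathrm{LOC}+\kappa|\mathcal P|/L\big).\tag{5}$$

**Step 3: moving within a round does not pay.** Fix a deterministic algorithm and the input before some round. The prefix of this round is $w'a$, where $w'$ is fixed and the letter $a\in[\Lambda]$ is uniform. Let $\pi$ be the algorithm's placement just before the round, which does not depend on $a$. In the very first round, let $\pi$ be any fixed placement; the first deployments pay for leaving it.

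Let $q_p(\xi)$ be the law of $\pi(p,g)$ for $g$ uniform in $A_p$. Keeping $\pi$ would cost $G_\tau(q(\xi))$ in test $(\tau,\xi)$.

Fix $a$, and let $M_p$ be the set of jobs of type $p$ that the algorithm moves during the round. By (4), it saves at most $\kappa\sum_p|M_p\cap A_p|/|A_p|$ in a test, compared with keeping $\pi$. By (P), its savings over the round total at most
$$\kappa T_0\sum_p|M_p|/N=c\sum_p|M_p|.$$
It pays at least this much for deployment. So the round costs at least $T_0\,\mathbb E_{\tau,\xi}G_\tau(q(\xi))$.

**Step 4: the old placement says little about the new round.** Fix $p$ and let $g$ be uniform in $[D]^J$. Let $Y=\pi(p,g)$, and let $\bar q_p$ be its law. The variables
$$Z_a=\big(\phi_p(g_j)\big)_{j\in J_{w'a}},\qquad a\in[\Lambda],$$
depend on disjoint coordinates of $g$, so they are independent. Writing $\mathcal I$ for mutual information, we obtain
$$\sum_a\mathcal I(Y;Z_a)\le\mathcal I(Y;Z_1,\dots,Z_\Lambda)\le\ln R.$$
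By (P), $\mathcal I(Y;Z_a)$ is the mean relative entropy of $q_p(\xi)$ with respect to $\bar q_p$ in round $w'a$. The inequalities of Pinsker and Jensen give
$$\mathbb E_{a,\tau,\xi}\,\mathrm{TV}(q_p(\xi),\bar q_p)\le\sqrt{\ln R/(2\Lambda)}.$$
The profile $\bar q$ depends on neither $a$ nor $\tau$. By (3), (4) and Step 3, the expected cost of a phase is at least
$$LT_0\Big(\mathrm{INT}-\kappa|\mathcal P|\sqrt{\ln R/(2\Lambda)}\Big).\tag{6}$$

Choose $\Lambda$ and $L$ so that (6) exceeds $\alpha$ times (5). Averaging over coin tosses extends (6) to randomized algorithms. Taking enough phases overcomes any additive constant. □

In the full model of [1], a job may be *split*, with workers outside the DC of its PS. A worker in DC $r$ whose PS is in $r'$ pays $d^{rr'}B_i$ per slot, where $d^{rr'}$ is the unit transfer cost and $B_i$ is the parameter traffic. Deployment is charged when a job enters a DC in which it had neither a worker nor its PS in the previous slot.

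**Lemma 3.** *Theorem 3 also holds in the full model, with a small uniform link cost in place of zero transfer costs.*

*Proof.* Let $C_{\max}$ bound the service cost of every single-site placement in every test. Set $d^{rr'}=d$ for $r\ne r'$, and $B_i=(C_{\max}+c)/d$.

Given an algorithm for the full model, place each job entirely in the DC of its PS. This can raise the rent only in slots with a split job. It can add a deployment only for a job that was split in the previous slot. Each split job paid at least $C_{\max}+c$ for communication, which covers both increases. Thus (6) still bounds the algorithm's cost from below.

The offline solution of Step 2 pays an extra $O(d)$ per slot for data transfer, which is negligible for small $d$. □

### 6.2 Unrestricted Discounts

The next construction uses the gap structure of [11], which charges one DC at a time. We obtain this effect with fixed prices by placing the discount thresholds of the DCs at widely separated scales. The data volume then determines which DC is expensive.

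**Theorem 4.** *For every $R\ge2$, $\mathrm{Rand}(R)\ge R/2$. This holds with one resource type, equal deployment costs and no transfer costs.*

*Proof.* Let $Q$ be a large even integer and $D=RQ/2$. The types are the vectors $u\in\mathbb Z_{\ge0}^R$ with $\sum_ru_r=D$. Each needs one unit of the resource per unit of volume.

For $r\in[R]$ and $0\le j\le Q$, let $\chi_{r,j}(\pi)$ be 1 if some type $u$ with $u_r\le j$ has $\pi(u)=r$, and 0 otherwise. Put $\omega_0=RQ$, and $\omega_j=1$ for $j\ge1$.

**Step 1: every map $\pi$ has $\sum_{r,j}\omega_j\chi_{r,j}(\pi)\ge RQ/2$.** This is clear if some $\chi_{r,0}(\pi)=1$. Otherwise, let $t_r$ be the largest $j$ with $\chi_{r,j}(\pi)=0$. Since $\chi_{r,j}$ is nondecreasing in $j$, the sum equals $RQ-\sum_rt_r$.

Suppose that $\sum_rt_r\ge D$. Then some type $u$ has $u_r\le t_r$ for all $r$. For $r=\pi(u)$ we get $\chi_{r,t_r}(\pi)=1$, a contradiction. So the sum exceeds $RQ-D=RQ/2$.

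**Step 2: the local solution.** To define $X_{r,j}$, draw one uniform $s\in[D]$. Send type $u$ to $r$ if $s\le u_r$. Otherwise send it to $r'\ne r$ with probability $u_{r'}/(D-u_r)$. Then $X_{r,j}(u)$ has law $u/D$ for all $r,j$. Moreover, $\chi_{r,j}(X_{r,j})=1$ requires $s\le j$. Hence
$$\sum_{r,j}\omega_j\,\mathbb E\chi_{r,j}(X_{r,j})\le R\sum_{j=1}^Q\frac jD=Q+1.$$

**Step 3: prices and scenarios.** For a large integer $M$, let
$$F^r(h)=\min\{M^{-r}h,\ M^{-R-1}h+M^r\}.$$
Scenario $(r,j)$ gives volume $M^{2r}$ to every type with $u_r\le j$, and zero to the others. It appears $\omega_jM^{R-r}$ times in the list. We claim that every map $\pi$ satisfies
$$M^r\chi_{r,j}(\pi)\le G_{r,j}(\pi)\le M^r\chi_{r,j}(\pi)+(2|\mathcal P|+R)M^{r-1}.\tag{7}$$

The lower bound holds because $F^r(M^{2r})=M^r$. For the upper bound, the total load is at most $|\mathcal P|M^{2r}$. At list price, the DCs above $r$ together cost at most $|\mathcal P|M^{r-1}$. For the other DCs we use the discounted tier. Their linear terms total at most $|\mathcal P|M^{r-1}$, and the constant terms of the DCs below $r$ total at most $RM^{r-1}$. DC $r$ adds $M^r$ only if it has positive load. This proves (7).

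Steps 1 and 2 and (7) give
$$\frac{\mathrm{INT}}{\mathrm{LOC}}\ge\frac{RQ/2}{Q+1+O_{R,Q}(1/M)}.$$
Taking $Q$ and then $M$ large makes this arbitrarily close to $R/2$. Theorem 3 completes the proof. □

### 6.3 Discounts of Bounded Depth

**Theorem 5.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that $\mathrm{Rand}(R,\rho)\ge(1-\delta)\ln\rho$ whenever $\rho\ge C_\delta$ and $R\ge C_\delta\ln^2\rho$. The instances have one discounted resource, priced identically in all DCs, and $R$ linearly priced resources.*

*Proof.* Put $\eta=\delta/7$ and $m=\lceil1/\eta\rceil$. Let $R'$ be the largest multiple of $m^2$ that is at most $R$. Choose $C_\delta$ so that
$$R'\ge m^4\eta^{-3}\ln^2\rho,\qquad2m\rho^{-\eta}\ln\rho\le\eta.\tag{8}$$

**Step 1: the static instance.** The types are the sets $A\subseteq[R']$ of size $R'/m$. The scenarios are the partitions $\Pi$ of $[R']$ into blocks of size $m$. Scenario $\Pi$ divides one unit of volume equally among its *transversals*, the types that meet each block exactly once.

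Per unit of volume, every type needs one unit of a resource priced $\min\{\rho h,h+1\}$ in all DCs. For each $r\in[R]$ there is also an auxiliary resource, which has a very high linear price in DC $r$ and is free elsewhere. Type $A$ needs it exactly when $r\notin A$. Every type is a transversal of some partition. So, for high enough auxiliary prices, a map $\pi$ attaining $\mathrm{INT}$ has $\pi(A)\in A$ for all $A$. Fix such a map.

**Step 2: the local solution.** Given $\Pi$, choose a uniform block and send each transversal to its element in that block. Send every other type to a uniform element of itself. Each type $A$ is then uniform on $A$. The volume occupies at most $m$ DCs, so $0<\mathrm{LOC}\le m+1$.

**Step 3: heavy DCs.** Let $H(\Pi)$ be the set of DCs that receive volume at least $1/\rho$ under $\pi$ in scenario $\Pi$. Let $\beta=\Pr[\pi(A)\notin H(\Pi)]$, for a uniform $\Pi$ and a uniform transversal $A$. The discounted resource costs at least $\min\{\rho h,1\}$, so
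$$\mathrm{INT}\ge\mathbb E|H(\Pi)|+\rho\beta.\tag{9}$$
Put $s_0=(1-\eta)(m-1)\ln\rho$ and $s_1=m\eta^{-1}\ln\rho$. We will show that $\mathrm{INT}\ge(1-3\eta)s_0$. For this we may assume that $\mathrm{INT}\le m\ln\rho$.

**Step 4: two partitions with a common transversal.** Arrange $[R']$ uniformly at random into $R'/m^2$ grids of size $m\times m$. Let $\Pi$ consist of their rows and $\Pi'$ of their columns. Form $A$ by choosing an independent uniform permutation pattern in each grid. By symmetry, each of $(\Pi,A)$ and $(\Pi',A)$ is a uniform partition with a uniform transversal.

Write $H=H(\Pi)$ and $H'=H(\Pi')$. Let $\mathcal E$ be the event that $|H|\le s_0$ and no grid contains two elements of $H\cap H'$.

By (9) and Markov's inequality, $\Pr[|H'|>s_1]\le\eta$. Given $\Pi$, two distinct rows share a grid with probability $(m-1)/(R'/m-1)\le m^2/R'$. So if $|H|\le s_1$, the conditional probability that two elements of $H$ in different rows share a grid is at most $s_1^2m^2/(2R')\le\eta/2$. The same holds for $H'$ and columns. Two cells of a grid differ in their row or their column, and $s_0\le s_1$. Therefore
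$$\Pr[\mathcal E]\ge\Pr[|H|\le s_0]-2\eta.\tag{10}$$

Given an arrangement in $\mathcal E$, the set $A$ avoids $H\cap H'$ with probability
$$(1-1/m)^{|H\cap H'|}\ge e^{-s_0/(m-1)}=\rho^{\eta-1}.$$
In that case $\pi(A)$ lies outside $H$ or outside $H'$. Hence $2\beta\ge\rho^{\eta-1}\Pr[\mathcal E]$. Since $\rho\beta\le m\ln\rho$, condition (8) gives $\Pr[\mathcal E]\le\eta$.

By (10), $\Pr[|H|\le s_0]\le3\eta$. Thus (9) gives $\mathrm{INT}\ge(1-3\eta)s_0$, and
$$\frac{\mathrm{INT}}{\mathrm{LOC}}\ge(1-3\eta)(1-\eta)\frac{m-1}{m+1}\ln\rho\ge(1-6\eta)\ln\rho.$$
Theorem 3 completes the proof. □

**Corollary 1.** *For $1\le\rho\le e^{\sqrt R}$, $\mathrm{Rand}(R,\rho)=\Theta(\log R+\log\rho)$.*

*Proof.* Theorem 2 gives the upper bound. A single job with arbitrary transfer costs gives $\Omega(\log R)$ [2]. For the term $\log\rho$, let $C=\max\{C_{1/2},1\}$ and apply Theorem 5 at depth $\rho^{1/\sqrt C}$. If this depth is below $C$, then $\log\rho=O(1)$. □

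## 7 A Deterministic Algorithm

We combine average-cost sharing with a cyclic traversal of the kind used in [2].

**Algorithm 3.** Maintain a virtual placement, initially arbitrary, and simulate each slot $t$ as a time interval of length one.

1. Let $H_k^r$ be the current virtual demand for resource $k$ in DC $r$. Charge each job $i$ in DC $r$ at rate $\ell_i^r(t)+\sum_kh_{i,k}(t)F_k^r(H_k^r)/H_k^r$, with $0/0=0$.
2. When job $i$ has been charged $s_i=c_iR/(R-1)$ since entering its virtual DC, move it to the next DC in cyclic order.
3. Let $\pi_t$ minimize $C_t$ among the virtual placements visited during the interval.

The rates are bounded within a slot, so each slot has finitely many virtual moves.

**Theorem 6.** *For any number of single-site jobs, Algorithm 3 costs at most $(2R-1)\mathrm{OPT}+\sum_ic_i$. No deterministic algorithm has a smaller ratio on all instances.*

*Proof.* Let $W_i$ be the total charge of job $i$. At every instant, the rates sum to the service cost of the virtual placement. Hence $\sum_tC_t(\pi_t)\le\sum_iW_i$. Job $i$ makes at most $W_i/s_i$ virtual moves, and no more real ones. The total cost is therefore at most
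$$\sum_ic_i+\frac{2R-1}{R}\sum_iW_i.\tag{11}$$

Let $W_i^*$ be the part of $W_i$ charged while job $i$ is virtually at $\pi_t^*(i)$. Let $S$ and $S^*$ be the virtual and optimal job sets of DC $r$ at some instant. Since $F_k^r(h)/h$ is nonincreasing, the jobs in $S\cap S^*$ are charged at total rate at most $f_t^r(S\cap S^*)\le f_t^r(S^*)$. Thus $\sum_iW_i^*\le\sum_tC_t(\pi_t^*)$.

Consider a maximal interval in which the optimum keeps job $i$ at $r$. Let $W$ and $W^*$ be the parts of $W_i$ and $W_i^*$ charged during it. Each virtual excursion away from $r$ is charged at most $(R-1)s_i$. Between two excursions, the job is charged $s_i$ at $r$. Hence $W-W^*\le(R-1)(W^*+s_i)$, which is equivalent to $W\le R(W^*+c_i)$.

Summing over intervals and jobs gives $\sum_iW_i\le R\cdot\mathrm{OPT}$, and (11) yields the upper bound. The lower bound already holds for one job with arbitrary transfer costs [2]. □

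## 8 Concluding Remarks

For single-site jobs, the competitive ratio does level off as jobs are added. The deterministic ratio stays at $2R-1$, while the randomized ratio can climb from $\Theta(\log R)$ to $R/2+O(\log R)$. By Theorem 2, reaching $R/2$ requires both the number of jobs and the discount depth to be exponential in $R$. Moderate discounts keep the ratio at $O(\log R)$, in line with the flat curve observed in [1].

Three questions remain open. Our constructions use far more than exponentially many jobs, so we have not determined how fast the ratio grows with $I$. We have not determined $\mathrm{Rand}(R,\rho)$ throughout the range $\rho>e^{\sqrt R}$. Finally, the lower bounds of Sec. 6 cover split jobs, but our upper bounds do not.
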